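# Optimal Sparsity-Constrained Optimization Without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Stable Hessian Property (SHP) bounds the restricted condition number of a Hessian by μ at each sparse point, and lets the size of the Hessian vary freely. Existing guarantees under the SHP need μ close to 1 and a uniform lower bound on curvature. Existing guarantees for large condition numbers need uniform bounds on both sides. We show that the SHP alone suffices, for every μ. A deterministic algorithm matches the cost of the best s-sparse vector to within ε using at most (1+η)μs+4 nonzero entries. Its number of gradient evaluations is polylogarithmic in 1/ε and has no explicit dependence on the dimension. The cost may include an arbitrary nonsmooth separable convex term. The factor μ is optimal in the black-box model. The hypothesis cannot be relaxed to let each coordinate have its own point-dependent scale: for every μ>1, even solutions that use a tenth of all coordinates then require exponentially many queries. The main tool is that functions with the SHP are subsolutions of wave equations.**

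## I. Introduction

Variable selection and compressive sensing both lead to the minimization of a cost $f$ over vectors with at most $s$ nonzero entries. The problem is NP-hard, so its theory asks which properties of $f$ make it tractable, and at what loss of sparsity.

Bahmani, Boufounos and Raj [1] proposed the Stable Hessian Property. At every sparse point, it requires the largest curvature in a sparse direction to be at most $\mu$ times the smallest. They emphasized that only this ratio is bounded. Their algorithm GraSP, which extends CoSaMP [3], approaches the sparse minimizer up to an error floor when $\mu\le\sqrt{3/2}$, later improved to $(1+\sqrt3)/2$ [2]. Both results also assume a uniform lower bound on curvature.

Results for large condition numbers use a stronger hypothesis. Let $\kappa$ be the ratio of the largest restricted curvature *anywhere* to the smallest *anywhere*. The cost of the best $s$-sparse vector can be matched to within $\varepsilon$ with $O(\kappa s\log(1/\varepsilon))$ or $O(\kappa^2s)$ nonzero entries [4], [5]. Liu and Barber [6] and Axiotis and Sviridenko [7], [8] obtain $O(\kappa s)$. Lin, Mirrokni and Woodruff [9] rule out a smaller power of $\kappa$ under a small-set expansion hypothesis. Additional constraints are treated in [10], again with uniform bounds.

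The two hypotheses are far apart. The cost $\|x-b\|_2^3$ has $\mu=2$ and $\kappa=\infty$. The population Poisson loss for standard Gaussian features, $e^{\|x\|_2^2/2}-\langle b,x\rangle$, has $\mu=1+\rho^2$ and $\kappa\ge e^{\rho^2/2}$ on a ball of radius $\rho$. The analyses based on $\kappa$ compare curvature along the algorithm's step with curvature along the segment to the optimum. Under the SHP these can differ exponentially. Example 1 in the appendix shows that GraSP can then have suboptimal fixed points even when it is allowed $e^{\Omega(\sqrt\mu)}s$ entries.

In this paper we determine the loss of sparsity under the SHP alone. It is the factor $\mu$, including the leading constant (Theorems 1 and 2). The upper bound also covers nonsmooth separable terms and box constraints. We then show that allowing a separate varying scale for each coordinate destroys tractability (Theorem 3).

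The new ingredient is Lemma 1, a discrete form of d'Alembert's formula. It replaces strong convexity and smoothness by one inequality that contains no scale. Several other tools are borrowed. We use the perspective relaxation [12], randomized rounding of fractional supports [13], and a vertex argument of Shapley–Folkman type, as in [14]. Our shrinking balls are in the spirit of geometric descent [15], and our inner loop resembles that of the prox-method [16]. The lower bounds use the classical device of hiding structure from an oracle [17]. Convex functions with pointwise well-conditioned Hessians have also been studied in geometric function theory [11].

Section II sets up the problem. Section III gives the algorithm, the condition and the guarantees, and Section IV discusses them. All proofs are in the appendix.

## II. Problem Formulation

*Notation:* Vectors lie in $\mathbb R^p$, and $\|\cdot\|$ is the Euclidean norm. We write $x_{[m]}$ for a best $m$-term approximation of $x$, $1_S$ for the indicator vector of a set $S$, and $H_f$ for the Hessian of $f$. A coordinate subspace is the span of some standard basis vectors.

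*Sparsity-constrained minimization:* We consider
$$\min_x\ F(x)=f(x)+\phi(x)\quad\text{s.t. }\|x\|_0\le s,\qquad \phi(x)=\sum_i\phi_i(x_i). \tag{1}$$
The function $f$ is continuously differentiable and is accessed through values and gradients. Each $\phi_i:\mathbb R\to(-\infty,\infty]$ is known, closed and convex, with $\phi_i(0)=0$. The setting of [1] is $\phi=0$. We seek a vector with few nonzero entries whose cost is at most $\varepsilon$ above that of any $s$-sparse vector of norm at most $R$.

*Relaxed points:* A relaxed point $\omega=(c,z)$ has a position $c=c(\omega)\in\mathbb R^p$ and weights $z\in[0,1]^p$. We require $\sum_iz_i\le s$, and $c_i=0$ whenever $z_i=0$. Define
$$V(\omega)=\sum_{z_i>0}c_i^2\Big(\frac1{z_i}-1\Big),\qquad \Phi(\omega)=\sum_{z_i>0}z_i\,\phi_i\Big(\frac{c_i}{z_i}\Big).$$
Both $V(\omega)+\|c(\omega)\|^2$ and $\Phi(\omega)$ are sums of perspectives of convex functions, so they are convex and lower semicontinuous. Convexity and $\phi_i(0)=0$ give $\phi(c(\omega))\le\Phi(\omega)$. We identify an $s$-sparse vector $x$ with $(x,1_{\operatorname{supp}x})$, for which $V=0$ and $\Phi=\phi(x)$.

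## III. Averaged Gradient Pursuit (AGP) Algorithm

*Algorithm Description:* Given $\mu\ge1$ and $\eta\in(0,1]$, set
$$M=(1+\eta)\mu,\qquad \gamma=\frac{\eta}{300\sqrt\mu},\qquad M'=\frac4{\gamma^2},\qquad N=\lceil6/\eta\rceil,$$
$$k=\lfloor Ms\rfloor+4,\qquad K=\lfloor M's\rfloor+4 .$$
Proposition 2 constructs a random relaxed point $\operatorname{Round}_M(\omega)$ with mean $\omega$ and at most $Ms+4$ nonzero weights. It has few outcomes, so expectations over it are computed exactly.

To *probe* $\omega$, let $c=c(\omega)$ and let $y$ be the position of $\operatorname{Round}_M(\omega)$. We record every outcome of $y$ as a candidate solution and compute
$$g(\omega)=\frac1{N+1}\sum_{i=0}^N\mathbb E\,\nabla f\Big(c+\frac iN(y-c)\Big). \tag{2}$$
AGP maintains a ball that contains the competing sparse vector for as long as no good candidate has been recorded. Each iteration probes near the center of the ball, moves the center, and reduces the radius.

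---

**Algorithm 1: The AGP algorithm**

**input:** $f,\phi,s,\mu,\eta,R,\varepsilon$

**output:** the recorded vector $\widehat x$ with the least value of $F$

**initialize:** $\omega=(0,0)$ and $r=R$

**repeat**

1. **localize:** Let $c=c(\omega)$ and $a=\gamma r$. Define the compact convex sets of relaxed points
$$\mathcal C=\{\xi:V(\xi)+\|c(\xi)-c\|^2\le r^2\},\qquad \mathcal C_a=\{\xi\in\mathcal C:\|c(\xi)-c\|\le a\}.$$
2. **safeguard:** Apply $\operatorname{Round}_M$ to a minimizer of $\Phi$ on $\mathcal C$. Record the position of an outcome with least $\Phi$.
3. **probe:** Set $g_0=0$. For $j=1,2,\dots$:
   - let $\xi_j$ minimize $\langle g_{j-1},c(\xi)\rangle+\Phi(\xi)$ on $\mathcal C_a$;
   - let $\omega_j$ be an outcome of $\operatorname{Round}_{M'}(\xi_j)$ minimizing the same objective;
   - probe $\omega_j$, and set $c_j=c(\omega_j)$, $g_j=g(\omega_j)$ and $\Delta_j=\|(g_j-g_{j-1})_{[2K]}\|$;
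   - leave the loop if $j\ge2$ and $\Delta_{j-1}\le2\Delta_j+\varepsilon/(2a)$.
4. **cut:** With $L_l(\xi)=\langle g_l,c(\xi)-c_l\rangle+\Phi(\xi)-\Phi(\omega_l)$, let
$$\mathcal H=\{\xi\in\mathcal C:L_{j-1}(\xi)+L_j(\xi)\le-9a\Delta_j-2\varepsilon\}.$$
5. **move:** Let $\bar\omega\in\mathcal H$ have position nearest to $c$. If $\mathcal H$ is empty, let $\bar\omega=c_{[s]}$. Update
$$\omega\leftarrow\omega+\min\Big\{1,\frac a{\|c(\bar\omega)-c\|}\Big\}(\bar\omega-\omega),\qquad r\leftarrow\sqrt{r^2-a^2}.$$

**until** the evaluation budget is spent

---

The minimizations are convex programs in $O(p)$ variables that do not involve $f$, and we take them to be solved exactly. For $\phi=0$ they are second-order cone programs.

*Stability Conditions:* For an $m$-sparse $x$, let $A_m(x)$ and $B_m(x)$ be the largest and smallest values of $v^{\mathrm T}H_f(x)v$ over unit vectors with $|\operatorname{supp}x\cup\operatorname{supp}v|\le m$. The SHP of order $m$ with constant $\mu$ states that $0<A_m(x)\le\mu B_m(x)$. We use a version that needs no second derivatives.

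**Definition 1.** The function $f$ is *$\mu$-stable of order $m$* on a convex set $\mathcal B$ if
$$f(x+v)+f(x-v)\le f(x+h)+f(x-h) \tag{3}$$
whenever $\mu\|v\|^2\le\|h\|^2$ and the four points lie in $\mathcal B$ and in one coordinate subspace of dimension at most $m$.

*Remark.* The SHP implies (3), by Proposition 1. Taking $v=0$ shows that $f$ is convex on the part of $\mathcal B$ in each such subspace, although it need not be convex on $\mathcal B$. Inequality (3) is preserved by sums, pointwise limits and the addition of affine functions. For example, let $q>1$ and suppose that each $A_j^{\mathrm T}A_j$ has restricted condition number at most $\kappa_0$. Then $\sum_j\|A_jx-b_j\|^q$ is stable with $\mu=\kappa_0\max\{q-1,1/(q-1)\}$.

*Performance Guarantees:* Our main result makes no assumption on the size of the curvature.

**Theorem 1.** *Suppose that $f$ is $\mu$-stable of order $5K=O(\mu s/\eta^2)$ on $\mathcal B=\{\|x\|\le4R\}$. Let $G>0$ bound $\|\nabla f\|$ at the $K$-sparse points of $\mathcal B$. After*
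$$O\Big(\frac{\mu^2s}{\eta^5}\log^2\Big(2+\frac{GR}\varepsilon\Big)\Big)$$
*evaluations of $f$ and $\nabla f$, all at $K$-sparse points, the output of AGP satisfies*
$$\|\widehat x\|_0\le(1+\eta)\mu s+4\qquad\text{and}\qquad F(\widehat x)\le F(x^\star)+\varepsilon$$
*for every $s$-sparse $x^\star$ with $\|x^\star\|\le R$.*

*Remark.* If $f$ is $\mu$-stable of every order, then $\eta=1/(\mu s)$ gives $\mu s+5$ entries with polynomially many evaluations. The theorem also gives an estimate of the type proved in [1], now for every $\mu$. If $\phi=0$ and $B_{k+s}\ge b>0$ everywhere, then Taylor's formula yields
$$\|\widehat x_{[s]}-x^\star\|\le2\|\widehat x-x^\star\|\le\frac4b\|\nabla f(x^\star)_{[k+s]}\|+\sqrt{8\varepsilon/b}.$$

In the next two theorems $\phi=0$. An algorithm may be randomized, and may query the value, gradient and Hessian at arbitrary points. It *succeeds with sparsity $m$* if it returns an $m$-sparse $\widehat x$ with $f(\widehat x)\le f(x^\star)+1$.

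**Theorem 2.** *For $\mu>1$ and $\eta\in(0,1)$ there are $c_0,C>0$ with the following property. For $s\ge C$ and $p\ge Cs$, there is a distribution over convex functions $f$ with the SHP of order $p$ and constant $\mu$, and $s$-sparse vectors $x^\star$, on which any $Q$-query algorithm succeeds with sparsity $(1-\eta)\mu s$ with probability at most $(Q+1)e^{-c_0s}$.*

The SHP compares $H_f(x)$ with a multiple of the identity that depends on $x$. Since sparsity is unaffected by rescaling coordinates, one might hope to use a diagonal matrix instead. For $\mu=1$ the cost is then separable and (1) is easy. For any larger $\mu$ the situation is different.

**Theorem 3.** *Let $\mu>1$ and $p\ge8s$. There is a distribution over convex $C^2$ functions $f$ and $s$-sparse vectors $x^\star$ such that:*

1. *for every $x$ there is a positive diagonal matrix $D(x)$ with $D(x)/\mu\preceq H_f(x)\preceq D(x)$;*
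2. *any $Q$-query algorithm succeeds with sparsity $p/10$ with probability at most $(Q+1)e^{-s/8}$.*

*Remark.* For fixed $\mu$, both constructions have $\log(GR)=O(s\log p)$. The hardness is therefore not explained by the logarithmic factor in Theorem 1.

## IV. Discussion

The functions in Theorem 2 have *uniform* condition number $\mu$. Together with Theorem 1, this shows that replacing uniform curvature bounds by a pointwise ratio costs nothing in the leading order of the sparsity. A separable term also costs nothing, however irregular its curvature. Theorem 3 marks the limit: the curvatures of individual coordinates cannot be allowed to vary separately as functions of the whole vector.

The optimality we prove concerns sparsity only. AGP uses more gradients than regularized hard thresholding [8] does when $\kappa$ is comparable to $\mu$. The order $5K$ is linear in $\mu s$, as in [7], [8], but its constant is large and we have not tried to reduce it. Theorem 1 thus does not contain the guarantee of [1] at order $4s$. We leave open whether the factor $\mu$ is attainable under the SHP of order $k+s$, and whether $O(\mu\log(1/\varepsilon))$ gradients suffice.

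## Appendix

Two propositions supply the basic inequality and the rounding. Three lemmas then establish an iteration invariant, from which Theorem 1 follows. The lower bounds and the example come last.

**Proposition 1.** *If $f$ has the SHP of order $m$ with constant $\mu$ on a convex set $\mathcal B$, then it is $\mu$-stable of order $m$ on $\mathcal B$.*

*Proof:* Let $\psi(\alpha,\beta)=f\big(x+\alpha\frac{h+v}2+\beta\frac{h-v}2\big)$ on $[-1,1]^2$. At each point,
$$4\,\partial_\alpha\partial_\beta\psi=h^{\mathrm T}H_fh-v^{\mathrm T}H_fv\ge B_m\|h\|^2-A_m\|v\|^2\ge0 .$$
Integrating over the square gives (3). ■

**Proposition 2.** *Let $M\ge1$ be arbitrary, and let $\omega$ be a relaxed point with $n$ nonzero weights and $\Phi(\omega)<\infty$. There is a random relaxed point $\omega'=\operatorname{Round}_M(\omega)$ with at most $n+1$ outcomes such that $\mathbb E\omega'=\omega$ and $\mathbb E\Phi(\omega')=\Phi(\omega)$. Every outcome has at most $Ms+4$ nonzero weights and satisfies*
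$$\operatorname{supp}c(\omega')\subseteq\operatorname{supp}c(\omega),\qquad V(\omega')\le V(\omega),\qquad \|c(\omega')-c(\omega)\|^2\le V(\omega)/M .$$

*Proof:* Write $\omega=(c,z)$ and restrict to the coordinates with $z_i>0$. Put $w_i=c_i/z_i$ and $\pi_i=\min\{1,Mz_i\}$. For $\sigma\in[0,1]^n$ define
$$z_i^\sigma=\sigma_iz_i/\pi_i\in[0,1],\qquad c_i^\sigma=z_i^\sigma w_i .$$
Let $\mathcal P\subseteq[0,1]^n$ be the polytope on which the four affine functions
$$\sum_i\sigma_i,\qquad\sum_iz_i^\sigma,\qquad\sum_iw_i^2(1-2z_i)z_i^\sigma,\qquad\sum_ic_i^2\big[\sigma_i(\pi_i^{-1}-1)^2+1-\sigma_i\big]$$
take the same values as at $\sigma=\pi$. By Carathéodory's theorem, $\pi$ is the mean of a random vertex $\sigma$ of $\mathcal P$ with at most $n+1$ outcomes. These can be found by linear programming. Let $\omega'=(c^\sigma,z^\sigma)$.

Both $\omega'$ and $\Phi(\omega')=\sum_iz_i^\sigma\phi_i(w_i)$ are linear in $\sigma$, which gives the two means. A vertex has at most four fractional coordinates, and by the first constraint it has at most $Ms$ coordinates equal to 1. The second constraint makes $\omega'$ a relaxed point.

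The function $V(\omega')=\sum_iw_i^2z_i^\sigma(1-z_i^\sigma)$ is concave in $z^\sigma$. By the third constraint its tangent at $z$ equals $V(\omega)$ on $\mathcal P$, so $V(\omega')\le V(\omega)$.

Finally, $\|c^\sigma-c\|^2=\sum_ic_i^2(\sigma_i/\pi_i-1)^2$ is at most the fourth function, by convexity in each $\sigma_i$. On $\mathcal P$ that function equals $\sum_ic_i^2(1/\pi_i-1)\le V(\omega)/M$. ■

In Lemmas 1–3 we assume the hypotheses of Theorem 1. We fix an $s$-sparse $x^\star$ with $\|x^\star\|\le R$ and $F(x^\star)<\infty$.

**Lemma 1.** *Let $y$ be a random vector with finitely many outcomes, with $\mathbb Ey=c$ and $\|y-c\|\le\rho$. Let $g$ be the right side of (2). Suppose that $x$, $c$ and all outcomes of $y$ lie in one coordinate subspace of dimension at most $5K$, and that $\mathcal B$ contains the $\rho$-neighborhood of the segment $[c,x]$. If $\|x-c\|\ge(1+1/N)\sqrt\mu\,\rho$, then*
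$$f(x)\ge\mathbb Ef(y)+\langle g,x-c\rangle .$$

*Proof:* Put $v=(y-c)/N$, $h=(x-c)/(N+1)$ and $\psi(i,j)=\mathbb Ef(c+iv+jh)$. Every outcome has $\mu\|v\|^2\le\|h\|^2$, so (3) gives the discrete wave inequality
$$\psi(i,j+1)-2\psi(i,j)+\psi(i,j-1)\ge\psi(i+1,j)-2\psi(i,j)+\psi(i-1,j).$$
Sum this over $i\ge0$, $j\ge1$, $i+j\le N$. Telescoping in $j$, the left side becomes
$$\sum_{i=0}^{N-1}\big[\psi(i,N+1-i)-\psi(i,N-i)\big]-\sum_{i=0}^{N-1}\big[\psi(i,1)-\psi(i,0)\big].$$
Telescoping in $i$, the right side becomes
$$\sum_{i=0}^{N-1}\big[\psi(i+1,N-i)-\psi(i,N-i)\big]+\sum_{j=1}^N\big[\psi(-1,j)-\psi(0,j)\big].$$
Since $\mathbb Ev=0$, the last sum is nonnegative by Jensen's inequality. The terms $\psi(i,N-i)$ cancel between the two sides, and
$$\sum_{i=0}^{N-1}\big[\psi(i,N+1-i)-\psi(i+1,N-i)\big]=\psi(0,N+1)-\psi(N,1).$$
We conclude that
$$\psi(0,N+1)\ge\psi(N,0)+\sum_{i=0}^N\big[\psi(i,1)-\psi(i,0)\big].$$
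Here $\psi(0,N+1)=f(x)$ and $\psi(N,0)=\mathbb Ef(y)$. By convexity, the $i$-th bracket is at least $\mathbb E\langle\nabla f(c+iv),h\rangle$. These lower bounds add up to $\langle g,x-c\rangle$. ■

Now consider one iteration of AGP, and let $y_l$ be the random vector used to probe $\omega_l$. Since $V\le r^2$ on $\mathcal C$ and $r/\sqrt{M'}=a/2$, Proposition 2 gives
$$\|c_l\|_0\le K,\qquad\|c_l-c\|\le\tfrac32a,\qquad V(\omega_l)\le r^2,\qquad\|y_l-c_l\|\le r/\sqrt M. \tag{4}$$
Put $\beta=\eta/24$, so that $10a=0.8\,\beta r/\sqrt\mu$, and define
$$e_l(x)=f(x)-\mathbb Ef(y_l)-\langle g_l,x-c_l\rangle .$$
The next lemma shows that if two nearby probes disagree, then Lemma 1 holds with room to spare.

**Lemma 2.** *If $r\le R$ and $(1-\beta)r\le\|x^\star-c\|\le r$, then for $j\ge2$,*
$$e_{j-1}(x^\star)+e_j(x^\star)\ge9a\Delta_j .$$

*Proof:* Choose a $2K$-sparse unit vector $u$ with $\langle g_j-g_{j-1},u\rangle=\Delta_j$. We work in the coordinate subspace given by the supports of $x^\star,c_{j-1},c_j$ and $u$. Its dimension is at most $s+4K\le5K$.

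Fix $l\in\{j-1,j\}$ and let $h_l=x^\star-c_l$. By (4),
$$(1-2\beta)r\le\|h_l\|\le2r .$$
Suppose that $\|x-x^\star\|\le2\beta\|h_l\|$. Then
$$\|x-c_l\|\ge(1-2\beta)^2r\ge\Big(1-\frac\eta6\Big)r\ge\Big(1+\frac1N\Big)\sqrt\mu\,\frac r{\sqrt M},$$
because $(1+\eta/6)/(1-\eta/6)\le1+0.4\eta\le\sqrt{1+\eta}$. Moreover, the $r$-neighborhood of $[c_l,x]$ is within $3r$ of $x^\star$, and so lies in $\mathcal B$. Lemma 1 therefore gives
$$e_l(x)\ge0\qquad\text{whenever }\|x-x^\star\|\le2\beta\|h_l\|. \tag{5}$$

Jensen's inequality and (5) give $e_l(c_l)\le0\le e_l(x^\star)$. By convexity, $e_l\le e_l(x^\star)$ on $[c_l,x^\star]$. Let $m_l=x^\star-\beta h_l$ and $\|w\|\le\beta\|h_l\|/\sqrt\mu$. Since $e_l$ satisfies (3),
$$e_l(m_l+w)+e_l(m_l-w)\le e_l(x^\star)+e_l(x^\star-2\beta h_l)\le2e_l(x^\star).$$
Both terms on the left are nonnegative by (5). Hence
$$0\le e_l(m_l+w)\le2e_l(x^\star). \tag{6}$$

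Let $x^\pm=m_j\pm9au$. For both values of $l$,
$$\|x^\pm-m_l\|\le9a+3\beta a\le10a\le\beta\|h_l\|/\sqrt\mu,$$
so (6) applies at $x^\pm$. The function $e_{j-1}-e_j$ is affine with gradient $g_j-g_{j-1}$. It follows that
$$18a\Delta_j=(e_{j-1}-e_j)(x^+)-(e_{j-1}-e_j)(x^-)\le2e_{j-1}(x^\star)+2e_j(x^\star).$$
■

**Lemma 3** (Iteration Invariant)**.** *Suppose that an iteration begins with $r\le R$ and*
$$V(\omega)\le r^2,\qquad\Phi(\omega)<\infty,\qquad\|c(\omega)-x^\star\|\le r. \tag{7}$$
*If every vector $y$ recorded in the iteration has $F(y)>F(x^\star)+\varepsilon$, then (7) holds after the update.*

*Proof:* By (7), $\omega\in\mathcal C_a$ and $x^\star\in\mathcal C$. In particular, the minima in steps 2 and 3 are finite and attained. Let $j$ be the last probe, and let $\omega^+$, $c^+$ and $r_+$ be the updated point, position and radius.

We first show that $\mathcal H\cap\mathcal C_a=\emptyset$. Take $\xi\in\mathcal C_a$ with $\Phi(\xi)<\infty$. Rounding preserves the mean of the objective in step 3, so
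$$\langle g_{l-1},c_l\rangle+\Phi(\omega_l)\le\langle g_{l-1},c(\xi)\rangle+\Phi(\xi).$$
Let $\tilde c$ be the position of $\operatorname{Round}_{M'}(\xi)$. Every outcome of $\tilde c-c_l$ is $2K$-sparse and has norm at most $3a$. Therefore
$$L_l(\xi)\ge\langle g_l-g_{l-1},c(\xi)-c_l\rangle=\mathbb E\langle g_l-g_{l-1},\tilde c-c_l\rangle\ge-3a\Delta_l .$$
The exit test of the loop now gives $L_{j-1}(\xi)+L_j(\xi)\ge-9a\Delta_j-\frac32\varepsilon$, so $\xi\notin\mathcal H$.

Next we verify the first two parts of (7). Since $1/z-1\ge1-z$, we have $\|c-c_{[s]}\|^2\le V(\omega)$. Thus $c_{[s]}\in\mathcal C$, and $\phi(c_{[s]})$ is finite because $\phi(c)$ is. In either case of step 5, then, $\bar\omega$ lies in $\mathcal C$ and has finite $\Phi$. By convexity the same is true of $\omega^+$. If $\|c(\bar\omega)-c\|\ge a$, then $\|c^+-c\|=a$ and $V(\omega^+)\le r^2-a^2$. Otherwise $\mathcal H$ must be empty, so $\omega^+=c_{[s]}$ and $V(\omega^+)=0$.

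It remains to bound the distance. If $\|x^\star-c\|<(1-\beta)r$, then
$$\|x^\star-c^+\|\le(1-\beta)r+a\le r-a\le r_+ .$$
Otherwise Lemma 2 applies. Every outcome of $y_l$ was recorded, and $\mathbb E\phi(y_l)\le\Phi(\omega_l)$. Hence
$$F(x^\star)+\varepsilon<\mathbb EF(y_l)\le\mathbb Ef(y_l)+\Phi(\omega_l),$$
which can be written as $L_l(x^\star)<-\varepsilon-e_l(x^\star)$. Adding this for $l=j-1,j$ and using Lemma 2 shows that $x^\star\in\mathcal H$.

The positions of points of $\mathcal H$ form a convex set whose nearest point to $c$ is $c(\bar\omega)$. With $n$ the unit vector from $c$ toward that point, we get $\langle x^\star-c,n\rangle\ge\|c(\bar\omega)-c\|>a$. Since $c^+=c+an$,
$$\|x^\star-c^+\|^2\le r^2-2a^2+a^2=r_+^2 .$$
■

*Proof of Theorem 1:* By Proposition 2, recorded vectors are $k$-sparse and queried points are $K$-sparse. Condition (7) holds initially. By Lemma 3 it holds at the start of every iteration up to and including the first one that records a vector of cost at most $F(x^\star)+\varepsilon$. In these iterations all queries are within $3r$ of $x^\star$, and so lie in $\mathcal B$.

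Consider the vector $y$ recorded in step 2. Since $x^\star\in\mathcal C$, we have $\phi(y)\le\phi(x^\star)$. Convexity gives
$$f(y)-f(x^\star)\le\langle\nabla f(y),y-x^\star\rangle\le3Gr .$$
Success therefore occurs no later than the first iteration with $r\le\varepsilon/(3G)$. The radius shrinks by the factor $\sqrt{1-\gamma^2}$ each time. This gives $O(\gamma^{-2}\Lambda)$ iterations, where $\Lambda=\log(2+GR/\varepsilon)$.

If the loop in step 3 continues past an index $j\ge2$, then $\Delta_j<\Delta_{j-1}/2$ and $\Delta_{j-1}>\varepsilon/(2a)$. As $\Delta_1\le G$, each iteration makes $O(\Lambda)$ probes. A probe involves at most $K+1$ outcomes and hence $O(KN)$ evaluations. The total is $O(\gamma^{-2}KN\Lambda^2)=O(\mu^2s\eta^{-5}\Lambda^2)$. ■

The two lower bounds share an argument. We choose a uniformly random $s$-subset $S$ of the coordinates and modify a fixed function $f_0$ into $f_S$. Call $x$ *quiet* if $f_S=f_0$ near $x$, and suppose that each fixed $x$ is quiet with probability at least $1-q$. Fix the algorithm's random bits and run it on $f_0$. Its queries and output do not depend on $S$, so all are quiet with probability at least $1-(Q+1)q$. In that event the run on $f_S$ is identical, and its output has $f_S(\widehat x)=f_0(\widehat x)$.

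We also use Hoeffding's inequality [18]. The mean of $s$ numbers sampled without replacement from a list in $[0,L]$ exceeds the mean of the list by $\tau L$ or more with probability at most $e^{-2s\tau^2}$.

*Proof of Theorem 2:* Let $\delta>0$ be small and put $\alpha=(1-(1+\delta)/\mu)/(1+\delta)^2\in(0,1)$. Let $\Psi$ vanish on $(-\infty,0]$ and have $\Psi''(t)=\min\{t,1\}$ for $t\ge0$. With $\nu(x)=\sqrt{1+\|x\|^2}$, define
$$f_0(x)=\tfrac12\|x\|^2-\sum_ix_i,\qquad Z(x)=\frac{\langle1_S,x\rangle}{\sqrt s}-\delta\nu(x),\qquad f_S=f_0-\alpha\Psi(Z).$$
The Hessian of $f_S$ is $I-\alpha\Psi''\nabla Z\nabla Z^{\mathrm T}+\alpha\delta\Psi'H_\nu$. We have $\|\nabla Z\|\le1+\delta$, $0\le\Psi'(Z)\le\nu$ and $0\preceq H_\nu\preceq I/\nu$. Its eigenvalues therefore lie in $[(1+\delta)/\mu,\,1+\delta]$.

Take $x^\star=\mu1_S$. Since $\Psi(t)\ge\frac12(t-1)_+^2$,
$$f_S(x^\star)\le\tfrac12\mu^2s-\mu s-\tfrac\alpha2\big((1-\delta)\mu\sqrt s-2\big)_+^2 .$$
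Divided by $s$, the right side tends to $-\mu/2$ as $s\to\infty$ and $\delta\to0$. For a fixed small $\delta$ and large $s$ it is below $-(1-\eta)\mu s/2-1$. On the other hand $f_0(x)\ge-\|x\|_0/2$, so a quiet output cannot succeed.

Given $x$, let $T$ index its $\lceil4s/\delta^2\rceil$ largest entries in magnitude. The other entries are at most $\delta\|x\|/(2\sqrt s)$ in magnitude, so
$$\langle1_S,x\rangle/\sqrt s\le\big(\sqrt{|S\cap T|/s}+\delta/2\big)\|x\| .$$
Thus $Z(x)<0$, and $x$ is quiet, unless $|S\cap T|>\delta^2s/4$. For $p\ge8|T|/\delta^2$, this event has probability at most $e^{-\delta^4s/32}$. ■

*Proof of Theorem 3:* Put $\alpha=(1-1/\mu)/3$, $L=8\alpha^{-1}\log(p+1)$ and $X=e^L$. Note that $L>50$. We need three $C^2$ functions of one variable.

First, let $u(t)=\log\frac{X(1+t)}{X+t}$ for $t\ge t_0$, where $t_0>-1$ is defined by $u(t_0)=-sL$. Extend $u$ to $t<t_0$ by its second-order Taylor polynomial at $t_0$. Then $u'>0$, $u''<0$, $u<L$, $u(0)=0$ and $u(X)\ge L-1$. For $t\ge t_0$,
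$$u'(t)^2=\Big(\frac1{1+t}-\frac1{X+t}\Big)^2\le\frac1{(1+t)^2}-\frac1{(X+t)^2}=|u''(t)|. \tag{8}$$

Second, let $\bar u=\theta\circ u$, where $\theta$ vanishes on $(-\infty,-1]$ and $\theta''(t)=(1-|t|)_+$. Then $\max\{u,0\}\le\bar u\le L$, $\bar u(0)=1/6$ and $0\le\bar u'\le u'$. The function $\bar u$ vanishes for $t\le t_0$. By (8), both $\bar u'^2$ and $|\bar u''|$ are therefore at most $|u''|$ everywhere.

Third, let $\lambda$ be a nondecreasing $C^1$ function with slope at most $\alpha$, equal to 0 on $(-\infty,L/4]$ and to $\log(p+1)$ on $[L/2,\infty)$. Let $\Psi(0)=0$ and $\Psi'=(e^\lambda-1)/2$. Then $0\le\Psi'\le p/2$ and $0\le\Psi''\le\alpha(\Psi'+\frac12)$.

Now define
$$f_0(x)=-\sum_iu(x_i),\qquad Z(x)=\frac1s\sum_{i\in S}u(x_i)-\frac1p\sum_i\bar u(x_i),\qquad f_S=f_0-\Psi(Z).$$
The Hessian of $f_S$ is $D-\Psi''\nabla Z\nabla Z^{\mathrm T}$, where $D$ is diagonal and
$$D_{ii}\ge|u''(x_i)|\Big(\frac12+\frac{\Psi'}s(1_S)_i\Big).$$
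If $\Psi''(Z)>0$ then $Z>0$. This forces $x_i>t_0$ for every $i\in S$, so (8) applies to those coordinates. We have $|\partial_iZ|\le u'(x_i)/s$ on $S$ and $|\partial_iZ|=\bar u'(x_i)/p$ off $S$. Hence
$$\nabla Z^{\mathrm T}D^{-1}\nabla Z\le\frac1{s/2+\Psi'}+\frac2p\le\frac3{\Psi'+1/2}.$$
It follows that $\Psi''\nabla Z\nabla Z^{\mathrm T}\preceq3\alpha D=(1-1/\mu)D$, which proves the first claim.

At $x^\star=X1_S$ we have $Z\ge L-1-L/8-1/6\ge3L/4$. Since $\Psi'=p/2$ beyond $L/2$, this gives $f_S(x^\star)\le-pL/8$. A quiet output with at most $p/10$ nonzero entries has cost at least $-pL/10>f_S(x^\star)+1$, so it fails. Finally, $Z(x)$ is at most the mean of $\bar u(x_i)$ over $S$ minus its mean over all coordinates. By Hoeffding's inequality, $Z(x)<L/4$ with probability at least $1-e^{-s/8}$, and then $x$ is quiet. ■

**Example 1** (fixed points of GraSP)**.** Let $\mu>1$, $\sigma=(\mu-1)/\sqrt\mu$ and $\theta_0=\arctan(1/\sqrt\mu)$. Define a $C^1$ function on $[0,\pi]$ by
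$$\lambda(\theta)=\begin{cases}\log(\cos^2\theta+\mu\sin^2\theta),&\theta\le\theta_0,\\ \lambda(\theta_0)+\sigma(\theta-\theta_0),&\theta_0\le\theta\le\theta_0+\pi/2,\\ \sigma\pi/2+\log(\mu\cos^2\theta+\sin^2\theta),&\theta\ge\theta_0+\pi/2.\end{cases}$$
Fix $|S|=s$ and let $P(x)=\frac12\|x\|^2e^{\lambda(\theta)}$, where $\theta$ is the angle between $x$ and $1_S$.

On the first and last cones, $P$ is quadratic with condition number $\mu$. In between, a computation in polar coordinates shows that the eigenvalues of $e^{-\lambda}H_P$ are
$$\frac{\mu+1}2,\qquad\frac{\mu+1}{2\mu},\qquad1+\frac\sigma2\cot\theta,$$
and the third lies between the first two. The mollifications of $P$ thus have the SHP with constant $\mu$, and $P$ is $\mu$-stable of every order. On vectors that vanish on $S$ we have $P(x)=\frac L2\|x\|^2$, with $L=e^{\lambda(\pi/2)}\ge e^{\sigma\pi/2-1}$.

Let $T$ be disjoint from $S$ with $|T|=m$, let $p\ge3m+s$, and put
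$$f(x)=P(x-1_T)-\frac L4\sum_{i\in S}x_i-\frac L2\sum_{i\notin S\cup T}x_i .$$
Run GraSP with sparsity $m$ from $1_T$. It selects a set $\Omega$ of $2m$ coordinates outside $S\cup T$, minimizes over $T\cup\Omega$ to obtain $1_T+\frac121_\Omega$, and prunes back to $1_T$. This fixed point has cost 0. The $s$-sparse vector $\sqrt{\mu m/s}\,1_S$ has cost $\mu m-\frac L4\sqrt{\mu ms}$, which is negative whenever
$$m\le\frac{e^{\pi(\mu-1)/\sqrt\mu}}{120\,\mu}\,s .$$

## References

[1] S. Bahmani, P. Boufounos, and B. Raj, "Greedy sparsity-constrained optimization," in *Asilomar Conference on Signals, Systems and Computers*, 2011.

[2] S. Bahmani, B. Raj, and P. Boufounos, "Greedy sparsity-constrained optimization," *Journal of Machine Learning Research*, vol. 14, 2013.

[3] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, 2009.

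[4] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, vol. 20, 2010.

[5] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," arXiv:1410.5137, 2014.

[6] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[7] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571, 2020.

[8] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," arXiv:2204.08274, 2022.

[9] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[10] W. de Vazelhes, X.-T. Yuan, and B. Gu, "Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees," arXiv:2506.08558, 2025.

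[11] L. V. Kovalev and D. Maldonado, "Mappings with convex potentials and the quasiconformal Jacobian problem," *Illinois Journal of Mathematics*, vol. 49, 2005.

[12] A. Frangioni and C. Gentile, "Perspective cuts for a class of convex 0–1 mixed integer programs," *Mathematical Programming*, vol. 106, 2006.

[13] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Mathematical Programming*, vol. 151, 2015.

[14] A. Askari, A. d'Aspremont, and L. El Ghaoui, "Approximation bounds for sparse programs," *SIAM Journal on Mathematics of Data Science*, vol. 4, 2022.

[15] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187, 2015.

[16] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, 2004.

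[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.
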